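\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\toll}{toll}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{The Depth of Optimal Interpretable Policies for Mazes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree policy is easier to inspect when it asks few questions before it acts. Mansour, Moshkovitz and Rudin showed that a maze with $k$ obstacles in $d$ dimensions has an optimal policy given by a linear decision tree whose depth is logarithmic in $k$ and exponential in $d$. We reduce the depth to $O(d\log(k+d))$, and we prove that $\Omega(d\log k)$ is necessary as soon as $k\ge\ln^2 d$. The worst-case depth is therefore $\Theta(d\log k)$ whenever $k\ge d^{\Omega(1)}$. States with $n$ non-zero coordinates need only $O(n\log(k+d))$ tests, which is tight for $k\ge n$. For a constant number of obstacles, the worst-case depth drops to $\Theta(\log d)$.
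\end{abstract}

\section{Introduction}

When a policy is written as a decision tree, each action comes with an explanation: the tests on the path to its leaf. How long must this explanation be if the policy has to be optimal? Mansour, Moshkovitz and Rudin \cite{MMR} studied this question for mazes, in which an agent walks on $\Z^d$ towards a goal while avoiding $k$ boxes. They constructed an optimal tree with linear tests and stated its depth as $O(\log k+2^d)$. With the dependence on $d$ made explicit, their proof gives $O(d\log k+2^d)$. They asked whether the depth can be reduced, or matched by a lower bound.

The question matters when the state has many features, as it does for a robot with many degrees of freedom. There, a bound of $2^d$ says little about interpretability. We answer it as follows.

\begin{theorem}[main theorem, informal]
Every maze with $k$ obstacles in $d$ dimensions has an optimal tree policy of depth $O(d\log(k+d))$, and this is best possible when $k\ge d^{\Omega(1)}$. States with $n$ non-zero coordinates are handled in depth $O(n\log(k+d))$. For constant $k$, depth $O(\log d)$ suffices.
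\end{theorem}

The term $2^d$ in \cite{MMR} is the cost of comparing, one by one, the corners of the box around the agent. We search instead among $(k+d)^{O(d)}$ approximate descriptions of the agent's position. If the surviving descriptions are spread out, two tests eliminate a constant fraction of them. If they are concentrated, we guess that the agent is among them and zoom in. The guess may be wrong. We show that $O(d\log d)$ checks along an entire sequence of guesses are enough to keep the search efficient even then.

For the lower bound, the difficulty is that a policy may output \emph{any} optimal action, and one easy coordinate is enough to supply one. We build mazes in which every action depends on a constant fraction of the coordinates.

\subsection*{Summary of Contribution}
\begin{itemize}
\item \textbf{Upper bound:} The dependence on $d$ falls from exponential to nearly linear. The tree is deterministic and exactly optimal, and its depth does not depend on the sizes of the obstacles.
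\item \textbf{Lower bound:} Already $\ln^2d$ obstacles can force depth $\Omega(d\log k)$.
\item \textbf{Sparse states:} The right bound is $\Theta(n\log(k+d))$ for all $2\le n\le\min\{k,d\}$.
\item \textbf{Few obstacles:} Depth $2^{O(k^2\log k)}\log d$ suffices. Hence the passage from depth $d^{o(1)}$ to depth $\Omega(d)$ takes place at $(\log d)^{\Theta(1)}$ obstacles.
\end{itemize}
Our results concern depth. We do not give a polynomial-time construction of the trees.

\subsection*{Related Work}

\paragraph{Tree policies.} The closest work is \cite{MMR}, whose model and reduction to corners we use. Vos and Verwer \cite{VV} optimize size-limited trees for finite MDPs. Guyard et al.\ \cite{Guyard} study linear tree policies for integer programs and obtain depth $O(n^4\log n)$ for $n$ binary variables.

\paragraph{Linear decision trees.} Polynomial-depth trees for exponentially many comparisons go back to Meyer auf der Heide \cite{MadH} and Meiser \cite{Meiser}. Building on inference dimension \cite{KLM}, Cohen-Addad et al.\ \cite{CA} minimize an unknown linear function over any subset of $\{0,1\}^n$ with $\tilde O(n^2)$ comparisons. In a maze, each corner also carries an additive offset of unbounded size. The point location theorem of Hopkins, Kane, Lovett and Mahajan \cite{HKLM} permits such offsets. Applied to all pairs of corners, it gives a randomized maze policy of expected depth $O(d\log k)+\tilde O(d^2)$. This is the best bound we know how to derive from published work.

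\paragraph{Borrowed ideas.} Counting surviving candidates follows Fredman \cite{Fredman}, and retreating from wrong guesses is familiar from noisy search \cite{FRPU}. Measuring against a random linear form is used in \cite{HKLM}. Our count of cells was suggested by the relation between flags and Hilbert volume \cite{VW}. The potential in Lemma~\ref{lem:probes} adapts Jiang's use of lattice determinants \cite{Jiang}. The lower bound adapts the face counting of Yao and Rivest \cite{YR}. The bound for few obstacles uses the crown and marking arguments of kernelization \cite{Cygan}.

\section{Setup and Problem Formulation}

\subsection{Maze Definition}
A \emph{$(k,d)$-maze} consists of a goal $g\in\Z^d$ and at most $k$ \emph{obstacles} $\prod_i(a^j_i,b^j_i)$. We take the endpoints to be integers, since rounding them outwards does not change the lattice points covered. A state $x\in\Z^d$ is \emph{free} if it lies in no obstacle. An action changes one coordinate by $\pm1$ and costs $1$. An action that would enter an obstacle is \emph{blocked} and leaves the state unchanged. We write $V(x)$ for the least cost of reaching $g$. A state is \emph{valid} if it is free and $0<V(x)<\infty$.

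\subsection{Interpretable Policy}
A \emph{test} returns the sign ($<$, $=$ or $>$) of a real affine function of the state. A \emph{tree policy} has a test at each inner node and an action at each leaf. It is \emph{optimal} if at every valid state it returns the first step of a shortest path. The uniform noise of \cite{MMR}, under which each action fails with a fixed probability less than one, only rescales $V$. All our results hold in that model as well.

One test decides whether $x_i=0$ for all $i$ in a given set $I$: take $\sum_{i\in I}\zeta^ix_i$ with $\zeta$ transcendental. Binary search therefore finds a non-zero coordinate in $I$, if there is one, with $O(\log d)$ tests.

\subsection{Problem Formulation and Main Theorem}
Let $D(k,d)$ be the least $D$ such that every $(k,d)$-maze has an optimal tree policy of depth at most $D$. All implied constants below are absolute.

\begin{theorem}[main theorem, formal]\label{thm:main}
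Let $k,d\ge2$.
\begin{enumerate}[(a)]
\item Every $(k,d)$-maze has an optimal tree policy that, for every $n\ge1$, makes $O(n\log(k+d))$ tests on states with at most $n$ non-zero coordinates. In particular, $D(k,d)=O(d\log(k+d))$.
\item $D(k,d)\le 2^{O(k^2\log k)}\log d$.
\item If $k\ge\ln^2d$, then $D(k,d)=\Omega(d\log k)$.
\item If $2\le n\le\min\{k,d\}$, there is a $(k,d)$-maze in which every optimal tree policy makes $\Omega(n\log(k+d))$ tests on some valid state with at most $n$ non-zero coordinates.
\end{enumerate}
\end{theorem}

\section{Gentle Start: Two Simple Lower Bounds}\label{sec:gentle}

We first show where the factors $\log k$ and $\log d$ come from. Each maze used for a lower bound in this paper is examined at finitely many valid states. We may therefore use unbounded boxes, because truncating them far away preserves all shortest paths from those states. We may also add dimensions, by extending the obstacles along the new coordinates and setting these coordinates to zero in the goal and in the examined states.

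The points that reach a given leaf form a convex set. Suppose that one action is the only optimal action at every state of a set $F$. Suppose also that the midpoint of any two states of $F$ is a valid state at which this action is blocked. Then the states of $F$ reach different leaves, and one of them needs at least $\log_3|F|$ tests.

In both examples a state is $(x,z)\in\Z^{d-1}\times\Z$, the goal is $(0,2)$, and the action is ``increase $z$.''

\begin{claim}\label{clm:many}
For $q\ge1$, we have $D((d-1)(2q+1),d)\ge(d-1)\log_3q$.
\end{claim}
\begin{proof}
Let $G=\{4,8,\dots,2^{q+1}\}$. For each $i$, use $q+1$ obstacles to forbid $z=1,\ x_i\notin G$, and $q$ obstacles to forbid $z=0,\ x_i+1\in G$. Let $F=G^{d-1}\times\{0\}$. On $F$ we have $V=\|x\|_1+2$, so an optimal action must reduce the $\ell_1$ distance to the goal. Decreasing any $x_i$ is blocked, which leaves only increasing $z$. A midpoint of two states of $F$ has even coordinates, so it is free, and it can reach $F$ by decreasing coordinates. One of its coordinates $x_i$ is outside $G$, so increasing $z$ is blocked.
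\end{proof}

Fixing $d$ and letting $k$ grow shows that a bound $O(\log k+2^d)$ cannot hold with a constant independent of $d$.

\begin{claim}\label{clm:sparse}
If $nq\le d-1$, there is an $(n,d)$-maze in which every optimal tree policy makes at least $n\log_3q$ tests on some valid state with $n$ non-zero coordinates.
\end{claim}
\begin{proof}
Take $n$ disjoint groups of $q$ coordinates. For each group, forbid the states in which $z=1$ and every coordinate of the group is at most $1$. Let $F$ consist of the $q^n$ states in which one coordinate of each group equals $2$ and all other coordinates vanish. On $F$ we have $V=2n+2$, and any first step other than increasing $z$ lengthens the path. Midpoints are valid, and at a midpoint some group has no coordinate above $1$.
\end{proof}

With $n=1$, this claim and Theorem~\ref{thm:main}(b) give $D(k,d)=\Theta(\log d)$ for constant $k$.

\section{Algorithm for Building a Shallow Optimal Policy}

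We reduce the maze to a selection problem, introduce two tools, and combine them in a search procedure. The lemmas of this section are proved in Appendix~\ref{app:analysis}.

\subsection{From Corners to Selection}

For each $i$, let $L_i\subset\Z$ be a finite list containing $g_i$ and all $a_i^j,b_i^j$. A \emph{corner} is a point of $\prod_iL_i$. The \emph{surface} of $x$ is the product over $i$ of the smallest closed interval that contains $x_i$ and has endpoints in $L_i\cup\{\pm\infty\}$. The \emph{corner graph} joins two corners if they differ in one coordinate, by consecutive list values, and all lattice points of the segment between them are free. An edge has the length of its segment. The following lemma is due to \cite{MMR}; we include a short proof.

\begin{lemma}\label{lem:corner}
The surface of a free state meets no obstacle. At a free corner, $V$ is the distance to $g$ in the corner graph. At a valid state, $V(x)=\min_c\big(\|x-c\|_1+V(c)\big)$, where $c$ ranges over the corners of the surface of $x$.
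\end{lemma}

The next theorem finds the minimizing corner.

\begin{theorem}\label{thm:select}
Let $w_\sigma$, $\sigma\in\{0,1\}^n$, be integer combinations of $N\ge1$ fixed real numbers, with coefficients of absolute value at most $A\ge2$. Put $\kappa=2nN\log_2A$. There is a linear decision tree of depth $O(n\log\kappa)$ that, for every $x\in\R^n$, returns a $\sigma$ minimizing $\ell_\sigma(x)=\langle\sigma,x\rangle+w_\sigma$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use the smallest lists that also contain $0$, so $|L_i|\le2k+2$. Find the non-zero coordinates with $O(n\log d)$ tests, and locate them in their lists with $O(n\log k)$ tests. This identifies the surface.

Let $I$ be the set of coordinates lying strictly between consecutive list values $p_i<p_i'$. Then $|I|\le n$, and the corners $c^\sigma$ of the surface are indexed by $\sigma\in\{0,1\}^I$. Up to a term independent of $\sigma$, the cost of going through $c^\sigma$ is
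\[
\sum_{i\in I}\sigma_i(p_i+p_i'-2x_i)+V(c^\sigma).
\]
Each $V(c^\sigma)$ is finite and is the length of a simple path in the corner graph. It is thus an integer combination of the at most $(2k+1)d$ gaps between consecutive list values, with coefficients at most $(2k+2)^d$. Theorem~\ref{thm:select} finds a best corner $c$ with $O(n\log(k+d))$ tests. If $c\ne x$, step towards $c$. Otherwise start along a shortest path of the corner graph.
\end{proof}

As in \cite{MMR}, the leaf determines a whole optimal route, so the agent needs to consult this tree only once.

\subsection{Cells}

We turn to Theorem~\ref{thm:select}. Write $X=(x,1)$, regard each $\ell_\sigma$ as a linear form on $\R^{n+1}$, and let $e$ be the form that returns the last coordinate. The \emph{regret} of $\sigma$ is $r_\sigma(x)=\ell_\sigma(x)-\min_\tau\ell_\tau(x)$. A non-empty set $S\subseteq\{0,1\}^n$ defines a seminorm and a distance between directions,
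\[
\|Z\|_S=\max_{\sigma,\tau\in S}(\ell_\sigma-\ell_\tau)(Z),\qquad
\dist_S(Z,Z')=\Big\|\frac{Z}{\|Z\|_S}-\frac{Z'}{\|Z'\|_S}\Big\|_S .
\]
Any bound on $\dist_S$ includes the assertion that both denominators are positive. The triangle inequality gives
\begin{equation}\label{eq:normalize}
\dist_S(Z,Z')\le 2\|Z-cZ'\|_S/\|Z\|_S\qquad(c>0).
\end{equation}

\begin{lemma}\label{lem:cells}
For $0<\delta<1$, the space $\R^n$ can be partitioned into $(\kappa/\delta)^{O(n)}$ \emph{cells} with the following property. For any $x,x'$ in one cell and any $S$, there is $c>0$ such that
\[
\max_{\sigma\in S}|r_\sigma(x)-c\,r_\sigma(x')|\le\delta\max_{\sigma\in S}r_\sigma(x).
\]
\end{lemma}

Taking $|S|=1$ shows that all points of a cell have the same minimizers. A cell need not be small in $\dist_S$, however, because the elements of $S$ may have large and nearly equal regrets. For a parameter $\Lambda\ge1$, we say that $x$ \emph{sees} $S$ if
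\[
\max_{\sigma\in S}r_\sigma(x)\le\Lambda\|X\|_S .
\]
This holds, for example, if $S$ contains a minimizer for $x$. Given also $0<\varepsilon\le1$, we use the cells with
\[
\beta=\frac1{6(n+1)^2},\qquad\delta=\frac{\beta^3\varepsilon}{256\Lambda}.
\]

\begin{lemma}\label{lem:split}
Consider a weighted family of cells, each containing a point $x$ that sees $S$ and has $\|X\|_S>0$. At least one of the following exists.
\begin{itemize}
\item A \emph{cut}: two adaptive tests such that, whatever the answers, cells carrying at least $1/800$ of the weight contain no point consistent with them.
\item A \emph{cluster}: a subfamily with at least $0.99$ of the weight whose union has $\dist_S$-diameter at most $\varepsilon$.
\end{itemize}
\end{lemma}

\subsection{Guesses and Checks}

A cluster suggests replacing $S$ by its nearly optimal elements. To keep using Lemma~\ref{lem:split}, we need every surviving input to see the smaller set, including inputs for which the guess is wrong. We arrange this by checking a few linear forms.

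For non-empty sets $\{0,1\}^n=S_0\supseteq S_1\supseteq\cdots$, abbreviate $\|\cdot\|_{S_j}$ and $\dist_{S_j}$ to $\|\cdot\|_j$ and $\dist_j$. Put
\[
D_j=\conv\{\ell_\sigma-\ell_\tau:\sigma,\tau\in S_j\},\qquad\omega_j=\max\{c\ge0:ce\in D_j\}.
\]
Thus $\|Z\|_j=\max_{\phi\in D_j}|\phi(Z)|$.

\begin{lemma}\label{lem:probes}
There are $H=O(n\log2n)$ and $3\le P\le(2n)^{O(1)}$ with the following property. For any such sequence one can choose sets $U_j\subseteq D_j$, with $U_j$ depending only on $S_0,\dots,S_{j+1}$, such that $\sum_j|U_j|\le H$ and, for all $j<i$ and all $Z$,
\begin{equation}\label{eq:key}
\|Z\|_j\le P\max\Big\{\|Z\|_i,\ \ \omega_j|e(Z)|,\ \ \max_{u\in U_j\cup\dots\cup U_{i-1}}|u(Z)|\Big\}.
\end{equation}
\end{lemma}

We now fix the parameters. They and their inverses are at most $(2n)^{O(1)}$:
\[
\rho=\frac1{2P},\qquad\gamma=\frac{\rho}{6P},\qquad\eta=\frac{\gamma}{6P},\qquad\varepsilon=\frac{\eta}{H+3},\qquad\Lambda=36P^3 .
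\]
A \emph{track} is a sequence of guesses $Y_0,Y_1,\ldots\in\R^{n+1}$ with $e(Y_j)>0$, $\|Y_j\|_j=1$ and $\dist_j(Y_{j+1},Y_j)\le\eta$, where the sets are defined recursively by
\[
S_{j+1}=\Big\{\sigma\in S_j:\ \ell_\sigma(Y_j)\le\min_{\tau\in S_j}\ell_\tau(Y_j)+\rho\Big\}.
\]
Note that $\|Y_j\|_{j+1}\le\rho$, so $S_{j+1}\ne S_j$. We call $X$ \emph{near} $Y_j$ if $\dist_j(X,Y_j)\le\eta$.

For each $j$ we choose a form $t_j\in P\cdot D_j$ with $t_j(Y_j)=1$, which measures the scale of the input. If $U_j\ne\emptyset$, take a form in $D_j$ that attains $\|Y_j\|_j$. If $U_j=\emptyset$, then \eqref{eq:key} with $i=j+1$ and $Z=Y_j$ gives $\omega_je(Y_j)\ge1/P$, and we take $t_j=e/e(Y_j)$. For $j\ge1$, let $\mu_j=1/\|Y_j\|_{j-1}$.

\emph{Round $j$} of the track is a sequence of at most $|U_j|+2$ \emph{checks}. Its \emph{opening check} is
\[
t_j(X)>0\quad\text{and, if }j\ge1,\quad|t_j(X)-\mu_jt_{j-1}(X)|\le\gamma\,t_{j-1}(X).
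\]
It is followed by one check for each $u\in U_j\cup\{\omega_je\}$, namely
\[
|u(X)-t_j(X)u(Y_j)|\le\gamma\,t_j(X).
\]
A check is \emph{paid} if its outcome depends on $x$. A paid check takes at most three tests, and the others take none.

\begin{lemma}\label{lem:track}
Every track has the following properties.
\begin{enumerate}[(i)]
\item It has at most $4H$ paid checks.
\item If $X$ is near $Y_j$, it passes all checks of round $j$ after the opening check. It also passes the opening check if $j=0$ or if $X$ is near $Y_{j-1}$ as well.
\item If $X$ passes all checks up to and including the opening check of round $i$, then $x$ sees $S_i$. If in addition $X$ is near $Y_i$, then every minimizer for $x$ lies in $S_{i+1}$.
\end{enumerate}
\end{lemma}

\subsection{The Algorithm}\label{sec:alg}

The algorithm keeps a set of \emph{live} cells, a list of candidate minimizers, and a stack. Initially all cells are live, and the list and the stack are empty. A cell is deleted as soon as none of its points is consistent with the answers received.

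The stack holds an initial segment of the checks of a track, all of which the input has passed. Each check is stored with a cluster. A live cell has weight $2^{-h}$, where $h$ is the number of paid checks on the stack whose cluster contains it. Let $W$ be the current total weight of the live cells.

To \emph{split} a family on $S$, choose in each cell a point that sees $S$, leave out the cells whose chosen point has $\|X\|_S=0$, and apply Lemma~\ref{lem:split} to the rest. If there is a cut, perform its tests and end the iteration. Otherwise return the cluster.

While live cells remain, perform the first step that applies.
\begin{enumerate}
\item \textbf{Record.} If some $\sigma$ is a minimizer on live cells of total weight at least $0.01W$, add it to the list and delete those cells.
\item \textbf{Retreat.} If the stack is non-empty and the live cells of its top cluster weigh at most $0.1W$, pop the top check. Popping an opening check also discards its guess.
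\item \textbf{Advance.} Let $i$ be the round of the top check, or $0$ if the stack is empty.
\begin{enumerate}
\item Split the live cells on $S_i$, obtaining $\cC$.
\item If the stack is empty, let $Y_0$ be a normalized point of a cell of $\cC$. If the top check is the last of round $i$, split $\cC$ on $S_{i+1}$, replace $\cC$ by the result, and let $Y_{i+1}$ be a normalized point of one of its cells.
\item Evaluate the next check. If it passes, push it together with $\cC$.
\end{enumerate}
\end{enumerate}
Finally, compare the listed candidates and return the best one.

\paragraph{Analysis.} A recording, a cut and a failed check each delete a constant fraction of the weight. Pushing a paid check nearly halves the total weight, while popping it raises the total by at most a tenth. No live cell ever weighs less than $2^{-4H}$. Hence only $O(H+n\log\kappa)$ of these events can occur. Appendix~\ref{app:analysis} gives the full argument.

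\subsection{Few Obstacles}

When $k$ is small, the policy need not find a best corner. We show that $3k$ coordinates suffice to steer around all obstacles, so any other coordinate may move straight to its goal value. Among any $2^{O(k^2\log k)}$ coordinates that differ from the goal, one can be recognized as dispensable without reading the rest of the state. This gives Theorem~\ref{thm:main}(b); see Appendix~\ref{app:few}.

\section{The Lower Bound}

Claim~\ref{clm:many} spends many obstacles on each coordinate. For $k\le d$ we need a different construction.

\begin{lemma}\label{lem:lower}
If $d$ is sufficiently large and $\ln^2d\le k\le d$, there are a $(k,d)$-maze and a finite set of valid states such that every tree acting optimally on these states makes $\Omega(d\log k)$ tests on one of them.
\end{lemma}

In this maze the agent either makes a fixed detour or opens a gate by moving certain coordinates away from the goal. There are $k^{\Omega(d)}$ positions at which many such plans tie. Near each of them, a tree can justify an action only with $\Omega(d)$ independent tests that vanish at that position. A shallow tree has too few sets of tests to serve all the positions. The proof is in Appendix~\ref{app:lower}.

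\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
For large $d$ and $k\le d^2$, apply Lemma~\ref{lem:lower} with $\min\{k,d\}$ obstacles. For large $k\ge d^2$, apply Claim~\ref{clm:many} with $q=\lfloor(\sqrt k-1)/2\rfloor$. Finitely many pairs $(k,d)$ remain, and for them it is enough that the two neighbors of the goal along one axis need a test. This proves (c).

For (d), note that $k\ge n\ge\ln^2n$. The construction for (c) in dimension $n$, padded to dimension $d$, gives $\Omega(n\log k)$. If $d\ge4n$, Claim~\ref{clm:sparse} gives $\Omega(n\log(d/n))$. Since $k+d\le2kd/n$, the larger of the two bounds is $\Omega(n\log(k+d))$.
\end{proof}

\section{Conclusion and Open Problems}

The worst-case depth of optimal tree policies for mazes is $\Theta(d\log k)$ when $k\ge d^{\Omega(1)}$, and $\Theta(\log d)$ when $k$ is constant. For $\ln^2d\le k\le d^{o(1)}$, our bounds differ by a factor of $\log d/\log k$. Is $O(d\log k)$ attainable there? The right dependence on $k$ in Theorem~\ref{thm:main}(b) is also open. Finally, our tests may involve many coordinates and arbitrary real coefficients. It would be useful to know how much optimality must be given up if each test reads only a few features.

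\appendix

\section{Analysis}\label{app:analysis}

\subsection{Corners}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
Suppose a point of the surface of $x$ lies in obstacle $j$. Since $a_i^j,b_i^j\in L_i$, we get $a_i^j<x_i<b_i^j$ for every $i$, so $x$ is not free. This proves the first statement. It follows that both proposed formulas are upper bounds on $V$.

Conversely, take a shortest path $x=x^0,\dots,x^T=g$. Let $c_i^h$ be the first value in $L_i$ that coordinate $i$ takes at or after time $h$. Then $c^h$ is a corner of the surface of $x^h$, and so it is free. If $c^h\ne c^{h+1}$, these corners differ only in the coordinate $i$ that moves at time $h$, and they do so by consecutive list values. If $x_i^{h+1}\in L_i$, they are one step apart. Otherwise both lie in the surface of $x^{h+1}$. In either case they are adjacent in the corner graph.

In each coordinate, $x_i,c_i^0,c_i^1,\dots$ is a subsequence, with repetitions, of the original trajectory. Therefore $\|x-c^0\|_1+\sum_h\|c^h-c^{h+1}\|_1\le T$. This proves both formulas, since $c^0=x$ when $x$ is a corner.
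\end{proof}

\subsection{Counting Cells}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Consider the pointed, full-dimensional cone
\[
Q=\{(x,x_0,h)\in\R^{n+2}:\ x_0\ge0,\ \ \langle\sigma,x\rangle+w_\sigma x_0-h\ge0\ \text{ for all }\sigma\}.
\]
Denote the left side of the constraint for $\sigma$ by $r_\sigma$. At the point $(x,1,\min_\tau\ell_\tau(x))\in Q$, it equals the regret $r_\sigma(x)$.

\emph{Step 1: $Q$ has $(2n)^{O(n)}$ chains of faces.} We count chains in the dual cone, which is generated by $(0,1,0)$ and the vectors $(\sigma,w_\sigma,-1)$. Its faces that omit $(0,1,0)$ correspond to faces of the regular subdivision of $[0,1]^n$ with heights $w$. Its faces that contain $(0,1,0)$ correspond to faces of the cube. A chain is thus determined by one chain in each of these two complexes.

Each complex is refined by a triangulation with $0/1$ vertices. Such a triangulation has at most $n!$ full-dimensional simplices, since each has volume at least $1/n!$. Every maximal chain of faces contains a chain of simplices of the same dimensions, and is determined by it. Hence each complex has at most $n!(n+1)!$ maximal chains, and each of those has at most $2^{n+2}$ subchains.

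\emph{Step 2: non-negative coordinates.} In each non-zero face of $Q$, fix a generator of an extreme ray. Given a point of the face, subtract the largest multiple of this generator that keeps the point in the face. The result lies in a facet of that face, where we repeat. In this way we assign to each $x$ one of $(2n)^{O(n)}$ tuples $(R_1,\dots,R_{n+2})$ of generators and a vector $\lambda\ge0$ such that
\[
r_\sigma(x)=\sum_i\lambda_ir_\sigma(R_i)\quad\text{for all }\sigma .
\]
Every term in this sum is non-negative.

\emph{Step 3: few scales.} An extreme ray is determined by $n+1$ independent constraints. Normalize its generator $R$ to be their vector of signed maximal minors. Then $r_\sigma(R)$ is, up to sign, a determinant of $n+2$ constraint vectors. Expanding along the $x_0$ column shows that it is an integer combination of $N'=N+1$ fixed reals (the given ones and $1$), with coefficients of absolute value at most $A'=(n+2)!\,A$.

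Order all such coefficient vectors by the absolute value of their combination, and choose a basis greedily in that order. Each vector is a combination of basis vectors chosen no later than itself. By Cramer's rule, its coefficients are at most $N'!\,(A')^{N'}$ in absolute value. The positive numbers $r_\sigma(R)$ therefore lie in at most $N'$ intervals of the form $[b,\ N'\cdot N'!\,(A')^{N'}b]$. Consequently, the set $\mathcal E$ of values $\lceil\log_2(a/a')\rceil$, over pairs $a,a'$ of these numbers, has size $\kappa^{O(1)}$.

\emph{Step 4: the cells.} Let $J=\lceil2(n+2)/\delta\rceil$ and $\Gamma=\{2^ph/J:p\in\mathcal E,\ h=0,\dots,J\}$. Put two inputs in the same cell if they have the same tuple and the same signs of $\lambda_i-\theta\lambda_j$ for all $i,j$ and all $\theta\in\Gamma$. These are sign patterns of $(\kappa/\delta)^{O(1)}$ linear forms on $\R^{n+2}$, so there are $(\kappa/\delta)^{O(n)}$ cells.

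Let $x,x'$ lie in one cell, with vectors $\lambda,\lambda'$. These have the same support, since $0\in\Gamma$. Fix $S$, put $a_i=\max_{\sigma\in S}r_\sigma(R_i)$, and let $j$ maximize $\lambda_ja_j$. If $\lambda_ja_j=0$, all regrets on $S$ vanish at both points. Otherwise let $c=\lambda_j/\lambda_j'$.

If $a_i>0$, then $\lambda_i/\lambda_j\le a_i/a_j$, and the thresholds with $p=\lceil\log_2(a_i/a_j)\rceil$ give $|\lambda_i/\lambda_j-\lambda_i'/\lambda_j'|\le2a_i/(Ja_j)$. Thus, for every $i$,
\[
|\lambda_i-c\lambda_i'|\,a_i\le\frac{\delta}{n+2}\,\lambda_ja_j\le\frac{\delta}{n+2}\max_{\sigma\in S}r_\sigma(x).
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Cuts and Clusters}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We omit the subscript $S$ and normalize the total weight to $1$. Represent each cell by $a=X/\|X\|$, where $x$ is its given point. Since $\ell_\sigma-\ell_\tau=r_\sigma-r_\tau$, Lemma~\ref{lem:cells} gives, for every $x'$ in the cell, a $c>0$ with $\|X-cX'\|\le2\delta\Lambda\|X\|$. So $\|X'\|>0$, and by \eqref{eq:normalize} the point $X'/\|X'\|$ is within $\delta_1=4\delta\Lambda=\beta^3\varepsilon/64$ of $a$.

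If representatives of total weight at least $0.99$ lie within $\varepsilon/4$ of one representative, their cells form a cluster. Otherwise, two representatives $a,b$ drawn independently by weight satisfy $\|a-b\|>\varepsilon/4$ with probability at least $1/100$.

By Auerbach's lemma, there are $m\le n+1$ linear forms $\phi_i$ with $\max_i|\phi_i(Z)|\le\|Z\|\le m\max_i|\phi_i(Z)|$. Let $f,f'$ be independent copies of $\frac1m\sum_i\xi_i\phi_i$, where the $\xi_i$ are independent and uniform on $[-1,1]$. Always $|f(Z)|\le\|Z\|$. Conditioning on all $\xi_i$ except one with largest $|\phi_i(Z)|$ gives
\[
\Pr\big[\,|f(Z)|<\beta\|Z\|\,\big]\le\beta m^2\le1/6 .
\]
Let $\psi=f'/|f|$, which is invariant under positive scaling. If $|f(a)|\ge\beta$, then throughout the cell $f\neq0$ and $\psi$ is within $4\delta_1/\beta^2=\beta\varepsilon/16$ of $\psi(a)$. Assign to such a cell the closed interval of that radius around $\psi(a)$, and assign the whole line to every other cell.

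Suppose $\|a-b\|>\varepsilon/4$. With probability at least $1/2$, we have $|f(a)|,|f(b)|\ge\beta$ and
\[
|\psi(a)-\psi(b)|\ge\beta\Big\|\frac a{|f(a)|}-\frac b{|f(b)|}\Big\|\ge\frac\beta2\|a-b\|>\frac{\beta\varepsilon}8 .
\]
The middle inequality uses \eqref{eq:normalize} and $|f(a)|\le1$. We can therefore fix $f,f'$ so that two random cells have disjoint intervals with probability at least $1/200$. Every real number is then missed by intervals of total weight at least $1/400$.

Let $\theta$ be the least number such that the intervals inside $(-\infty,\theta]$ weigh at least $1/800$. Those inside $(-\infty,\theta)$ weigh less than $1/800$, so those inside $(\theta,\infty)$ weigh at least $1/800$. Test the sign of $f(X)$, and then the sign of $f'(X)-\theta|f(X)|$, which is now a linear test. If $f(X)=0$, both groups of cells are excluded. Otherwise at least one of them is.
\end{proof}

\subsection{Choosing the Checks}

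\begin{proof}[Proof of Lemma~\ref{lem:probes}]
We first work with gradients. Let $B_j=\conv(S_j-S_j)\subseteq\R^n$, and let $F_j$ be its span. We maintain a subspace $F$ and a positive definite quadratic form $q$ on it, with unit ball $E$. At the start of stage $j$ we will have $F=F_j$ and $E\subseteq B_j$. Initially $q$ is the Euclidean form and $B_0=[-1,1]^n$. Stage $j$ has two parts.
\begin{enumerate}
\item Select the vectors of a $q$-orthonormal basis of the $q$-orthogonal complement of $F_{j+1}$ in $F_j$. Restrict $q$ to $F=F_{j+1}$.
\item While $E\not\subseteq B_{j+1}$, separation gives a $q$-unit vector $v\in F$ with $|\langle v,p\rangle_q|\le1$ for all $p\in B_{j+1}$. Select $v$ and replace $q$ by $q+3\langle v,\cdot\rangle_q^2$.
\end{enumerate}
The ellipsoid only shrinks, so every vector selected in stage $j$ lies in $B_j$. In each operation, the old ellipsoid is contained in the new one plus the segments $[-v,v]$ of the vectors selected.

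Let $m$ count all updates made so far in part 2. Then $q\le n+3m$ on the current body, which is $B_j$ before the restriction and $B_{j+1}$ after it. Let $\nu$ be the covolume of the lattice $\Z^n\cap F$, measured with $q$. Initially $\nu=1$, and each update doubles it.

Suppose a restriction lowers the dimension by $h$. A basis of the new lattice, together with $h$ suitable vectors of $S_j-S_j$, generates a full-rank sublattice of the old one. Hence $\nu_{\rm old}\le\nu_{\rm new}(n+3m)^{h/2}$. Hadamard's inequality likewise gives $\nu\le(n+3m)^{(\dim F)/2}$ at all times. Combining these bounds, we always have
\[
2^m\le(n+3m)^{n/2}.
\]
So $m=O(n\log2n)$, every stage terminates, and at most $H=O(n\log2n)$ vectors are selected in total.

For each vector selected in stage $j$, put into $U_j$ a form of $D_j$ with that gradient. Let $C=\sqrt{n+3H}$. At the start of stage $j$ we have $B_j\subseteq CE$, and at the start of stage $i$ we have $E\subseteq B_i$. Every $\phi\in D_j$ can therefore be written as
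\[
\phi=C\Big(\phi'+\sum_uc_uu\Big)+ce,
\]
where $\phi'\in D_i$, $|c_u|\le1$, and the sum has at most $H$ terms, all from $U_j\cup\dots\cup U_{i-1}$. This identity shows that $ce\in(1+C(H+1))D_j$, so $|c|\le(1+C(H+1))\omega_j$. Evaluating at $Z$ proves \eqref{eq:key} with $P=1+2C(H+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
(i) If $U_j=\emptyset$, the checks of round $j$ involve the input only through $e(X)=1$ and $t_{j-1}(X)$. So every paid check belongs to a round with $U_j\ne\emptyset$, or opens the round after such a round. Each such $j$ accounts for at most $|U_j|+3\le4|U_j|$ checks.

(ii) Put $\Delta_j=X-t_j(X)Y_j$. The checks are invariant under positive scaling of $X$. Suppose that $X$ is near $Y_j$, and scale it so that $\|X\|_j=1$. Then $|t_j(X)-1|\le P\eta\le1/2$ and $\|\Delta_j\|_j\le2P\eta$. Hence, at any scaling,
\begin{equation}\label{eq:near}
t_j(X)>0\quad\text{and}\quad\|\Delta_j\|_j\le\gamma\,t_j(X).
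\end{equation}
This gives the checks after the opening one, because their forms lie in $D_j$.

If $X$ is also near $Y_{j-1}$, scale it so that $\|X\|_{j-1}=1$. Then $\|X-\mu_jY_j\|_{j-1}\le2\eta$, so $|t_j(X)-\mu_j|\le2P\eta$. Also $|t_{j-1}(X)-1|\le P\eta$ and $\mu_j\le1$. Therefore
\[
|t_j(X)-\mu_jt_{j-1}(X)|\le3P\eta=\gamma/2\le\gamma\,t_{j-1}(X).
\]

(iii) Write $t_j$ for $t_j(X)>0$. For $1\le j\le i$ we have $\mu_j=\|\mu_jY_j\|_j\le\|Y_{j-1}\|_j+\eta\le\rho+\eta$. The opening check then gives $t_j\le(\rho+\eta+\gamma)t_{j-1}\le t_{j-1}/2$. Moreover,
\[
\|\Delta_{j-1}-\Delta_j\|_j=\big\|(t_j-\mu_jt_{j-1})Y_j+t_{j-1}(\mu_jY_j-Y_{j-1})\big\|_j\le2\gamma t_{j-1}.
\]
The seminorms decrease with their index, so summing a geometric series gives $\|\Delta_j-\Delta_l\|_l\le4\gamma t_j$ for $j\le l\le i$. For $j\le l<i$ and $u\in U_l\cup\{\omega_le\}$, the check on $u$ says that $|u(\Delta_l)|\le\gamma t_l$. Hence $|u(\Delta_j)|\le5\gamma t_j$. Applying \eqref{eq:key} to $\Delta_j$ yields
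\begin{equation}\label{eq:back}
\|\Delta_j\|_j\le P\big(\|\Delta_i\|_i+5\gamma t_j\big)\qquad(j<i).
\end{equation}

Let $\sigma$ be a minimizer for $x$. We claim that, for $j\le i$,
\begin{equation}\label{eq:stay}
\sigma\in S_j\ \text{ and }\ \|\Delta_i\|_i\le\gamma t_j\quad\Longrightarrow\quad\sigma\in S_{j+1}.
\end{equation}
Indeed, the hypothesis gives $\|\Delta_j\|_j\le6P\gamma t_j=\rho t_j$, by \eqref{eq:back} if $j<i$ and directly if $j=i$. So for every $\tau\in S_j$ we have $t_j(\ell_\sigma-\ell_\tau)(Y_j)\le(\ell_\sigma-\ell_\tau)(X)+\rho t_j\le\rho t_j$, which proves the claim.

If $X$ is near $Y_i$, then \eqref{eq:near} gives $\|\Delta_i\|_i\le\gamma t_j$ for all $j\le i$. By \eqref{eq:stay} and induction, $\sigma\in S_{i+1}$.

It remains to show that $x$ sees $S_i$ in general. This is clear if $\sigma\in S_i$. Otherwise $\sigma\in S_j\setminus S_{j+1}$ for some $j<i$, and \eqref{eq:stay} forces $\gamma t_j<\|\Delta_i\|_i$. Using \eqref{eq:back} and $\|\Delta_i\|_i\le(1+P)\|X\|_i$, we obtain
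\[
\max_{\tau\in S_i}r_\tau(x)\le\|X\|_j\le t_j+\|\Delta_j\|_j\le(1/\gamma+6P)\|\Delta_i\|_i\le36P^3\|X\|_i .\qedhere
\]
\end{proof}

\subsection{The Search}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Every choice in Section~\ref{sec:alg} can be made as a function of the answers received, so the algorithm defines a decision tree.

\emph{The advance step is well defined.} We maintain the invariant that the guesses form a track, and that the cluster stored with the $h$-th check of round $i$ lies within $\dist_i$-distance $h\varepsilon$ of $Y_i$.

Every live cell contains a point that passes all checks on the stack. This point sees $S_i$, by Lemma~\ref{lem:track}(iii), or trivially if the stack is empty. If a point sees $S$ and has $\|X\|_S=0$, then every element of $S$ is a minimizer on its cell. Since the record step did not apply, a split leaves out weight less than $0.01W$. A cluster from the first split therefore weighs at least $0.98W$.

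Suppose the stack is non-empty. Its top cluster weighs more than $0.1W$, so it shares a cell with $\cC$. All points of $\cC$ are thus within $(h+1)\varepsilon\le(H+3)\varepsilon=\eta$ of $Y_i$. By Lemma~\ref{lem:track}(iii), every cell of $\cC$ has its minimizers in $S_{i+1}$, so its points see $S_{i+1}$. This justifies the second split, and it shows that any guess $Y_{i+1}$ taken from $\cC$ extends the track. A cluster from the second split weighs at least $0.96W$. The cluster of an opening check has diameter at most $\varepsilon$ and contains the direction of its guess, so the invariant is preserved.

By Lemma~\ref{lem:track}(ii), every point of the final cluster passes the next check. If the input fails that check, the whole cluster is deleted.

\emph{Depth.} Call an iteration \emph{productive} if it records, cuts, fails a check or pushes a paid check. Only productive iterations make tests, at most three each. The first three kinds multiply $W$ by at most $0.999$. A paid push multiplies it by at most $0.52$, and the matching pop, if there is one, by at most $1.1$. Other pushes and pops change no weights.

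Initially $W=M$, where $M=\kappa^{O(n)}$ is the number of cells. After $T$ productive iterations, $W\le0.999^TM$. While a live cell remains, $W\ge2^{-4H}$ by Lemma~\ref{lem:track}(i). Hence $T=O(\log M+H)=O(n\log\kappa)$.

The other iterations are finite in number. An unpaid push leaves a top cluster of weight at least $0.96W$, so the next iteration is not a pop. A track has at most $2^n$ rounds, so pushes cannot continue indefinitely.

\emph{Correctness.} The cell containing the input is always consistent with the answers. It can only be deleted by a record step, which lists a minimizer for the input. The list has at most $T$ entries, so fewer than $T$ further tests find the best one.
\end{proof}

\section{Few Obstacles}\label{app:few}

For $J\subseteq[d]$, let $V_J$ be the value function of the maze obtained by projecting the goal and the obstacles to the coordinates in $J$. Set $V_J=\infty$ inside the projected obstacles. A state whose projection is free is itself free. Hence
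\[
V(x)\le W_J(x):=V_J(x_J)+\sum_{i\notin J}|x_i-g_i| .
\]
If equality holds, $i\notin J$ and $x_i\ne g_i$, then moving $x_i$ towards $g_i$ is optimal, because it lowers $W_J$ by one.

\begin{claim}\label{clm:crown}
For every valid $x$, there is a set $J$ with $|J|\le3k$ and $V(x)=W_J(x)$.
\end{claim}
\begin{proof}
Say that coordinate $i$ \emph{clears} obstacle $j$ when its value is outside $(a^j_i,b^j_i)$. Fix a shortest path. For each obstacle, put into $J_0$ one coordinate that clears it at $x$ and one that clears it at $g$. Join each obstacle to the coordinates outside $J_0$ that clear it at some time on the path.

In this bipartite graph, choose a set $O$ of obstacles maximizing $|O|-|N(O)|$, where $N$ denotes the neighborhood. Then $|N(O)|\le|O|$, and $|N(O')\setminus N(O)|\ge|O'|$ for every $O'$ disjoint from $O$. By Hall's theorem, the obstacles outside $O$ can be matched onto a set $J_1$ disjoint from $N(O)$. Let $J=J_0\cup N(O)\cup J_1$, so $|J|\le3k$.

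Reorder the moves of these coordinates into three phases. First, move each coordinate of $J_1$ along its own trajectory until it clears its matched obstacle. Meanwhile $J_0$ clears every obstacle. Second, perform all moves of $J_0\cup N(O)$ in their original order. These coordinates clear $O$ throughout, since no other coordinate ever did, and $J_1$ clears the remaining obstacles. Third, finish the trajectories of $J_1$, while $J_0$ again clears every obstacle.

This is a path in the projected maze. Each coordinate outside $J$ made at least $|x_i-g_i|$ moves on the original path, so $W_J(x)\le V(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Translate so that $g=0$. For coordinate $i$, use the list of the at most $2k+2$ labeled numbers $x_i,g_i,a_i^j,b_i^j$. The \emph{pattern} of $i$ records their order, including ties, and which gaps between consecutive distinct values have length $1$. There are $k^{O(k)}$ patterns, and $O(k)$ tests determine the pattern of a coordinate. The patterns of the coordinates in $J$ determine the corner graph of the projected maze, with its start and goal, apart from the edge lengths.

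A \emph{role} is a pattern together with a number $\nu_h\in\{0,\dots,(2k+2)^{3k}\}$ for each gap $h$. The number of roles is $R=2^{O(k^2\log k)}$. For a coordinate $i$ with the pattern of a role, its \emph{excess} in that role is
\[
\sum_h\nu_h\cdot(\text{length of gap $h$ in coordinate $i$})-|x_i| .
\]
Once the pattern is known, this is an affine function of $x_i$.

The tree looks for $3kR+1$ non-zero coordinates, using $O(kR\log d)$ tests. If there are fewer, it uses part (a). Otherwise it determines their patterns. For each role, it marks the $3k$ coordinates of least excess among those found with that pattern, or all of them if there are fewer. This takes $(kR)^{O(1)}$ tests. Some coordinate $i$ that was found remains unmarked, and the tree moves it towards $0$.

To prove that this action is optimal, take $J$ from Claim~\ref{clm:crown}. We are done if $i\notin J$. Otherwise, Lemma~\ref{lem:corner} gives a shortest path for the projected maze that is a simple path in its corner graph. It crosses each gap at most $(2k+2)^{3k}$ times, so its crossing numbers assign a role to each coordinate in $J$. The value $W_J(x)$ is $\|x\|_1$ plus the sum of their excesses.

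The role of $i$ has $3k$ marked coordinates with no greater excess. One of them, $i'$, lies outside $J$. Let $J'=(J\setminus\{i\})\cup\{i'\}$. The same path exists in the corner graph for $J'$, so $W_{J'}(x)\le W_J(x)=V(x)$. Equality therefore holds for a set that omits $i$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We prove Lemma~\ref{lem:lower} by defining a pricing problem, realizing it as a maze, and counting.

\subsection{Keys and Plans}

Let $q=\lfloor k^{1/12}\rfloor$, which is large when $d$ is. Let $B$ be the largest power of two with $m=3Bq\le d/2$, so $m>d/4$. There are $m$ \emph{keys}, divided into three \emph{parts}. Each part has $B$ \emph{blocks} of $q$ keys, and its blocks have distinct \emph{addresses} in $\{0,1\}^{\log_2B}$.

Choose $r=\lceil2q\ln d\rceil$ colorings of the keys with colors in $[q]$. Each coloring is a bijection on every block, and any two keys from different blocks share a color in some coloring. Such colorings exist: under independent random bijections, each of the fewer than $d^2$ pairs fails with probability $(1-1/q)^r\le d^{-2}$.

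An \emph{option} is a triple $t\in[q]^3$ with exactly one entry equal to $q$. A set $K$ of keys is \emph{admissible} for $t$ if two conditions hold.
\begin{enumerate}
\item[(A1)] For every part $p$ and every coloring, the keys of $K$ in part $p$ show at least $t_p$ colors.
\item[(A2)] For every bit position and every $\alpha\in\{0,1\}^3$ of odd weight, some part $p$ has a key of $K$ whose address differs from $\alpha_p$ in that position.
\end{enumerate}
Put $M=q^2$, $c(h)=\sum_{j=1}^h(M+j)$, $T=3c(q)$, and $\toll(t)=T-\sum_pc(t_p)\ge1$. Given prices $y\in(M,M+q+1)^m$, a \emph{plan} is either the \emph{bypass}, which uses no keys and costs $T$, or an admissible pair $(t,K)$, which costs $\toll(t)+\sum_{i\in K}y_i$.

A price vector is \emph{special} if on every block it is a permutation of $M+1,\dots,M+q$.

\begin{claim}\label{clm:ties}
At a special vector, the cheapest plans are the bypass and the following pairs $(t,K)$: choose one block in each part, with addresses summing to $0$ modulo $2$, and take the $t_p$ cheapest keys of the block in part $p$.
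\end{claim}
\begin{proof}
An admissible set has at least $t_p$ keys in part $p$. More than $t_p$ keys cost over $(t_p+1)M\ge c(t_p)$. If there are exactly $t_p$, then (A1) says that they have distinct colors in every coloring, which holds exactly when they lie in one block. They then cost at least $c(t_p)$, with equality only for the cheapest ones. When each part uses one block, (A2) says that the three addresses sum to $0$.
\end{proof}

\subsection{The Maze}

For each integer $N\ge1$ we define a maze $\cM_N$. Its coordinates are one $x_i$ for each key, a gate coordinate $z$, a toll coordinate $u$, and several \emph{selectors}. One selector ranges over the options, numbered from $1$. The others are $\chi_{p,f,h}\in[q]$, for each part $p$, coloring $f$ and $h\in[q]$. Key $i$ is \emph{raised} if $x_i\ge N(M+q+1)$.

At the goal, $z=2$, $u=0$, all $x_i=0$, and every selector has its largest value. For a price vector $y\in\frac1N\Z^m$, the \emph{start state} has $z=u=0$, all selectors equal to $1$, and $x_i=N(M+q+1-y_i)$. There are finitely many start states.

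For each selector, two obstacles keep it within its range, and a third forbids it to exceed $1$ while $z=u=0$. The remaining obstacles lie in the region $z=1,\ u>-NT$, where they forbid each of the following.
\begin{itemize}
\item The option is $t$ and $u<N\toll(t)$.
\item $\chi_{p,f,h}=\chi_{p,f,h'}=j$, where $h\ne h'$.
\item The option is $t$, $\chi_{p,f,h}=j$, and no key of part $p$ with $f$-color $j$ is raised, where $h\le t_p$.
\item The raised keys violate (A2) for a given bit position and a given $\alpha$.
\end{itemize}
For fixed indices, each condition describes a box. There are $O(rq^4)=O(k^{11/12})$ obstacles and $O(rq)=O(k^{2/3})$ coordinates other than keys. For large $d$, padding therefore gives a $(k,d)$-maze.

Consider a state with $z=1$ and all selectors in range. If $u\le-NT$, it is free. If $u>-NT$, the selectors can be set to make it free exactly when the raised keys are admissible for some $t$ with $u\ge N\toll(t)$.

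\begin{claim}\label{clm:actions}
At the start state for $y$, the following hold.
\begin{enumerate}[(i)]
\item If the bypass is the only cheapest plan, every optimal action decreases $u$ or decreases a key.
\item If every cheapest plan uses key $i$, then neither decreasing $u$ nor decreasing $x_i$ is optimal.
\end{enumerate}
\end{claim}
\begin{proof}
Every path to the goal visits $z=1$, and its state there determines a plan. The excursions of $u$ and of the raised keys make the path longer than the $\ell_1$ distance to the goal by at least $2N$ times the cost of that plan. This length is attainable for every plan: move $u$, set the selectors and raise the required keys, increase $z$ to $2$, and go straight to the goal.

A shortest path thus follows a cheapest plan and makes no other excursions. In particular, $z$ and the selectors never decrease. The first move of $u$ is downward exactly when the plan is the bypass. The first move of a key is upward exactly when the plan uses it. Finally, at a start state, increasing $z$ or a selector is blocked. Both statements follow.
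\end{proof}

\subsection{Counting}

Suppose that for every $N$ some tree of depth at most $D$ acts optimally on the start states of $\cM_N$. It suffices to show that $D=\Omega(d\log k)$.

\paragraph{Passing to real prices.} Write the tests as affine functions of $y$. Contract those that vanish identically, and scale the others to have unit coefficient vectors. Along a subsequence of $N$, the shape of the tree and its leaf labels are fixed and all coefficients converge. Consider the limit tree.

Call $y$ \emph{generic} if no limit test vanishes at $y$ and no two distinct cost functions of plans agree at $y$. A generic $y$ is a limit of points $y^N\in\frac1N\Z^m$. For large $N$ in the subsequence, $y^N$ follows the same branches as $y$ and has the same cheapest plans. So the action of the limit tree obeys both restrictions of Claim~\ref{clm:actions} at every generic $y$. Generic points reach at most $2^D$ leaves, and the region of each such leaf is an open polyhedron.

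\paragraph{Many tests vanish at a special vector.} Fix a special vector $v$. At prices larger than $v$ in every coordinate, the bypass is the only cheapest plan. Some leaf receives generic points of this kind arbitrarily close to $v$. Its action decreases $u$ or some key $i$. In the first case, let $i$ be an arbitrary key. Let $L$ be the common kernel of the linear parts of those tests on the path to this leaf that vanish at $v$.

\begin{claim}\label{clm:codim}
The codimension of $L$ is at least $m/1000$.
\end{claim}
\begin{proof}
Suppose not. For $w\in\R^m$, let $\xi_{p,b,h}(w)$ be the sum of $w$ over the $h$ keys that are cheapest at $v$ in block $b$ of part $p$. These $m$ forms are coordinates on $\R^m$. Use the Euclidean structure in which they are orthonormal, and let $\Pi$ be the orthogonal projection onto $L^\perp$. Call a coordinate vector $a$ \emph{bad} if $\|\Pi a\|_2\ge1/12$. The squares of these norms sum to the codimension of $L$, so fewer than $0.144m$ coordinate vectors are bad.

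By symmetry, assume that key $i$ lies in part $1$, in the block with address $b_0$. The pairs of coordinates
\[
(2,b,h),\quad(3,b\oplus b_0,h)\qquad(b\text{ an address},\ 1\le h<q)
\]
are disjoint, and there are $B(q-1)\ge m/6$ of them. So some pair $a,a'$ has no bad member. The vector $w=-(a+a')+\Pi(a+a')$ lies in $L$, and it differs from $-(a+a')$ by less than $1/6$ in each coordinate.

Move the prices from $v$ in direction $w$. The cost of the bypass does not change. Every other plan in Claim~\ref{clm:ties} changes at a rate equal to a sum of three coordinates $\xi(w)$, one from each part. Exactly one of these plans involves both $a$ and $a'$. It has $t_2=t_3=h<q$, hence $t_1=q$, so it uses the whole block of key $i$. Its rate is less than $-3/2$, and all other rates are greater than $-3/2$. It is therefore the only cheapest plan at $v+\theta w$ for small $\theta>0$, and also in a neighborhood of that point.

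Since $w\in L$, the point $v+\theta w$ lies in the closure of the leaf's region for small $\theta$. The leaf thus receives a generic point at which the only cheapest plan uses key $i$. This contradicts Claim~\ref{clm:actions}(ii).
\end{proof}

\paragraph{Putting it all together.} The affine space $v+L$ is determined by a leaf and a subset of the tests on its path, so at most $4^D$ such spaces occur. By Claim~\ref{clm:codim}, each has dimension at most $0.999m$. It projects injectively onto some set of at most $0.999m$ price coordinates, and so contains at most $q^{0.999m}$ special vectors. There are $(q!)^{3B}\ge(q/3)^m$ special vectors in all. Hence $4^Dq^{0.999m}\ge(q/3)^m$, and
\[
D\ge\frac m2\Big(\frac{\log_2q}{1000}-\log_23\Big)=\Omega(d\log k)
\]
for sufficiently large $d$. This proves Lemma~\ref{lem:lower}. \qed

\end{document}
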